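# HELLY-TYPE THEOREMS FOR FARKAS' LEMMA AND CONJUGATE DUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study feasible convex programs in $\mathbb R^n$ built from finitely many terms, a term being a summand of the objective or a constraint. Every property below is required under all linear perturbations of the objective with finite optimal value. We prove that Farkas' lemma with conjugate functions, that is, strong Fenchel-Lagrange duality, holds for the whole program if it holds for every subfamily of at most $n+1$ terms. For lower semicontinuous data the corresponding number is $n$ for the absence of a duality gap and $2n-1$ for the existence of primal solutions. For $n\ge2$ none of these numbers can be lowered. We deduce that a finite Minkowski sum of convex sets in $\mathbb R^n$ is closed if all partial sums with at most $n$ summands are closed. The same bound holds for the maximality of a finite sum of monotone operators whose domains have a common point. We also give Farkas-type results for feasible systems without constraint qualification, in which each summand is conjugated relative to at most $n$ sets. For infinite systems these sets include limits of constraints.

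**Key words.** Farkas-type results, Fenchel-Lagrange duality, Helly numbers, closedness conditions, maximal monotone operators

**AMS subject classifications.** 49N15, 90C25, 90C46, 52A35, 47H05

## 1. Introduction

Farkas' lemma turns an implication between linear inequalities into a certificate made of multipliers. For convex inequalities the certificate can be written with conjugate functions. Boţ and Wanka [6] proved, under a Slater-type constraint qualification, that a convex function $f$ is nonnegative on $\{x\in X: g(x)\leqq0\}$ exactly when
$$f^*(p)+(q^Tg)^*_X(-p)\le0$$
for some $p$ and some $q\geqq0$. This is a form of strong duality for the Fenchel-Lagrange dual of [18].

A general convex program can fail in three ways: there may be a duality gap, the dual may have no solution, or the primal may have no solution. Closedness conditions on the epigraphs of the conjugates characterize strong duality under all linear perturbations (see [7], [8]), and related conditions govern the duality gap (see [3], [5]). These conditions involve all the data at once. Other results assume a special structure (cf. [12], [13], [17]) or change the dual by facial reduction (cf. [4], [16]).

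We ask how many pieces of data it takes to cause a failure. For one objective function and finitely many constraints, Helly's theorem shows that $n$ constraints already determine the optimal value (see [1], [2] for this method). The argument breaks down when the objective is a sum, as in the formula for the conjugate of a sum on which [6] relies. The optimal value then depends on every summand. We show that each failure nevertheless occurs in a small subfamily, after a linear perturbation of its objective. For a feasible program with finitely many terms in $\mathbb R^n$ the sizes are as follows, and they are best possible for $n\ge2$.

| Property, under all linear perturbations | Data | Subfamilies to be checked |
|---|---|---|
| Zero duality gap | lower semicontinuous convex | at most $n$ terms |
| Strong duality (Farkas' lemma) | convex | at most $n+1$ terms |
| Primal attainment | lower semicontinuous convex | at most $2n-1$ terms |

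If the feasible set has codimension $c$, then $c+1$ terms suffice for strong duality, however large $n$ is.

Three earlier ideas are close to ours. Restricting the functions to a common affine subspace restores the relative interior condition; this is the principle of facial reduction [4], developed for sums by Scott [16]. Helly-type theorems for the dimension of an intersection go back to Steinitz's theorem (see [9], [11]). In economics, optimality of a *given* allocation can be tested on small groups of traders (see [10]). Our theorems concern the *existence* of solutions and multipliers, and to our knowledge they are new. Their proofs combine a selection lemma for convex cones with an exchange argument, which repairs a certificate one small subfamily at a time.

Section 2 contains the notation and the selection lemma. Section 3 determines the three Helly numbers. Sections 4 and 5 give Farkas-type results for finite and infinite systems, respectively. Section 6 treats sums of sets and of monotone operators.

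## 2. Notation and preliminaries

We use the notation of [6] and [14]. The closure, convex hull, affine hull and relative interior of $X\subseteq\mathbb R^n$ are $cl(X)$, $co(X)$, $\mathit{aff}(X)$ and $ri(X)$, and $cone(X)=\bigcup_{\lambda\ge0}\lambda X$. Its indicator and support functions are $\delta_X$ and $\sigma_X$. An intersection of no sets is the whole space.

Convex functions take values in $\overline{\mathbb R}=\mathbb R\cup\{\pm\infty\}$, with the convention $(+\infty)+(-\infty)=+\infty$. We put $dom(f)=\{x:f(x)<+\infty\}$. A convex function that is finite at a point of $ri(dom(f))$ is proper [14, Theorem 7.2]. The conjugate of $f$ relative to $X$ is
$$f^*_X(p)=\sup_{x\in X}\{p^Tx-f(x)\},$$
and $f^*=f^*_{\mathbb R^n}$.

We identify $(p,r)\in\mathbb R^{n+1}$ with the affine function $x\mapsto p^Tx-r$. Then $epi(f^*)$ is the set of affine minorants of $f$, which we denote by $A(f)$. Two classical results will be used repeatedly.

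**Theorem 2.1** (cf. Theorem 16.4 in [14]). *If $h_1,\dots,h_k$ are proper convex functions and the sets $ri(dom(h_j))$ share a point, then*
$$A(h_1+\dots+h_k)=A(h_1)+\dots+A(h_k).$$

**Theorem 2.2** (Helly; cf. Theorem 21.6 in [14]). *If finitely many convex subsets of a $d$-dimensional affine space have empty intersection, then some $d+1$ or fewer of them have empty intersection.*

The next lemma is the geometric basis of the paper. Its proof adapts Radon's proof of Helly's theorem. The cones need not be closed.

**Lemma 2.3.** *Let $K_i$, $i\in I$, be finitely many convex cones in a finite-dimensional space, with intersection $\{0\}$. Put $K_B=\bigcap_{i\in B}K_i$. For every $B_0\subseteq I$ there is a set $B$ with $B_0\subseteq B\subseteq I$ such that $K_B$ is a linear subspace and*
$$|B\setminus B_0|\le\dim K_{B_0}-\dim K_B .$$

*Proof.* We use induction on the dimension of $E:=K_{B_0}$. If $E$ is a subspace, take $B=B_0$. Otherwise $0\notin ri(E)$, so $ri(E)\cap K_I=\emptyset$. Choose an inclusion-minimal $J\subseteq I$ with $ri(E)\cap K_J=\emptyset$. It is nonempty. Put $Z=E\cap K_J$ and, by minimality, choose
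$$x_j\in ri(E)\cap K_{J\setminus\{j\}},\qquad j\in J.$$

We claim that the $x_j$ are linearly independent modulo the subspace $Z-Z$. If not, there are disjoint sets $J_+,J_-\subseteq J$ with $J_+\ne\emptyset$, numbers $\alpha_j>0$ and points $z',z''\in Z$ such that
$$y:=z'+\sum_{j\in J_+}\alpha_jx_j=z''+\sum_{j\in J_-}\alpha_jx_j .$$
The first expression shows that $y\in ri(E)$ and that $y\in K_k$ for $k\in J\setminus J_+$. The second shows that $y\in K_k$ for $k\in J_+$. Hence $y\in ri(E)\cap K_J$, a contradiction.

It follows that $\dim Z\le\dim E-|J|$. The induction hypothesis, applied to $B_0\cup J$, completes the proof. □

**Corollary 2.4.** *Let $C_i\subseteq\mathbb R^n$, $i\in I$, be finitely many convex sets with nonempty intersection $C$. Put $C_B=\bigcap_{i\in B}C_i$, $L=\mathit{aff}(C)$ and $c=n-\dim C$.*

(a) *There are sets $B_i\subseteq I$, $i\in I$, such that*
$$i\in B_i,\qquad |B_i|\le c+1,\qquad ri(C)\subseteq ri(C_{B_i}),\qquad \bigcap_{i\in I}\mathit{aff}(C_{B_i})=L. \tag{2.1}$$

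(b) *There is a set $J\subseteq I$ with $|J|\le2c$ and $C_J\subseteq L$.*

*Proof.* Translate so that $0\in ri(C)$. Then $cone(C)=L$ and $cone(C_B)=\bigcap_{i\in B}cone(C_i)$. Each $cone(C_i)$ is a convex cone containing $L$. It therefore equals $L+K_i$, where $K_i=cone(C_i)\cap L^\perp$. Thus $cone(C_B)=L+K_B$, $K_I=\{0\}$, and $\dim L^\perp=c$.

(a) Apply Lemma 2.3 in $L^\perp$ with $B_0=\{i\}$, and call the result $B_i$. It has at most $c+1$ elements. Since $cone(C_{B_i})$ is a subspace, $0\in ri(C_{B_i})$. Hence $ri(C)\subseteq ri(C_{B_i})$ by [14, Corollary 6.5.2]. Moreover $\mathit{aff}(C_{B_i})=L+K_{B_i}$, and these subspaces intersect in $L$ because the $B_i$ cover $I$.

(b) Start with $J=\emptyset$. While $K_J$ is a nonzero subspace, choose $i$ with $K_J\not\subseteq K_i$, and replace $J$ by the set that Lemma 2.3 gives for $B_0=J\cup\{i\}$. The dimension of $K_J$ drops by some $e\ge1$, and at most $1+e\le2e$ indices are added. At the end $K_J=\{0\}$ and $|J|\le2c$. □

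Part (b) is a Steinitz-type statement of a known kind (cf. [9], [11]). Part (a) provides the smaller bound needed for duality.

## 3. Helly numbers for the Fenchel-Lagrange dual problem

The following notion lets us treat summands and constraints together.

**Definition 3.1.** *A term is a pair $(f,\mathcal A)$, where $f:\mathbb R^n\to\overline{\mathbb R}$ is convex and $\mathcal A\subseteq A(f)$ is a convex set that is stable under subtraction of nonnegative constants. The term is closed if $f$ is proper and is the pointwise supremum of $\mathcal A$.*

The set $\mathcal A$ lists the minorants that a certificate may use. There are two main examples.

- A convex function $f$ gives the *function term* $(f,A(f))$. It is closed when $f$ is proper and lower semicontinuous. A convex set $X$ enters as the function term of $\delta_X$.
- A convex function $g:\mathbb R^n\to\mathbb R$ gives the *constraint term* with $f=\delta_{\{g\le0\}}$ and $\mathcal A=\bigcup_{q\ge0}A(qg)$. It is closed when $\{g\le0\}\neq\emptyset$.

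Fix a finite family of terms $(f_i,\mathcal A_i)$, $i\in I$. Subfamilies are always nonempty. For a subfamily $B$ put
$$f_B=\sum_{i\in B}f_i,\qquad \mathcal A_B=\sum_{i\in B}\mathcal A_i,\qquad C_B=\bigcap_{i\in B}dom(f_i).$$
Throughout this section we assume that $C:=C_I$ is nonempty, and we write $L=\mathit{aff}(C)$ and $c=n-\dim C$.

For $u\in\mathbb R^n$ consider the problems
$$(P_B^u)\quad\inf_{x\in\mathbb R^n}\{f_B(x)-u^Tx\},\qquad\qquad (D_B^u)\quad\sup\{\alpha:(u,-\alpha)\in\mathcal A_B\}.$$
Weak duality holds because $\mathcal A_B\subseteq A(f_B)$. Suppose that $B$ consists of proper functions $f_1,\dots,f_r$, a set $X$ and constraints $g=(g_1,\dots,g_m)^T$. By Theorem 2.1, $A(q^Tg+\delta_X)=\sum_iA(q_ig_i)+A(\delta_X)$ for $q\geqq 0$. So $(D^u_B)$ becomes
$$\sup_{p_1,\dots,p_r\in\mathbb R^n,\ q\geqq0}\Big\{-\sum_{j=1}^rf_j^*(p_j)-(q^Tg)^*_X\Big(u-\sum_{j=1}^rp_j\Big)\Big\}. \tag{3.1}$$
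For $r=1$ and $u=0$ this is the Fenchel-Lagrange dual of [6] and [18].

**Definition 3.2.** *The gap of a subfamily $B$ is*
$$\gamma(B)=\inf\{\varepsilon\ge0:\ a-\varepsilon\in\mathcal A_B\ \text{ for all }a\in A(f_B)\}\in[0,+\infty].$$
*We say that $B$ is gap-free if $\gamma(B)=0$, and that $B$ has the Farkas property if $A(f_B)=\mathcal A_B$. We say that $B$ is attaining if $(P^u_B)$ has a solution whenever its value is finite.*

Thus $\gamma(B)$ is the supremum of the duality gaps over all $u$ for which $(P_B^u)$ has a finite value. The Farkas property says that for all these $u$ the gap is zero and the dual has a solution.

**Lemma 3.3.** *If the terms are closed, then $A(f_B)=cl(\mathcal A_B)$. In this case $B$ has the Farkas property if and only if $\mathcal A_B$ is closed.*

*Proof.* The set $cl(\mathcal A_B)$ is the epigraph of a lower semicontinuous convex function $\varphi\not\equiv+\infty$. We have $\varphi^*=\sup\mathcal A_B=f_B$, which is finite on $C$. So $\varphi$ is proper, and $\varphi=\varphi^{**}=f_B^*$. □

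We now give the exchange argument.

**Proposition 3.4.** *Let $B_i$, $i\in I$, satisfy (2.1) for the sets $C_i=dom(f_i)$. Then*
$$\gamma(I)\le\sum_{i\in I}\gamma(B_i).$$
*If every $B_i$ has the Farkas property, then so has $I$.*

*Proof.* Let $\varepsilon_i\ge0$ be real numbers such that
$$a-\varepsilon_i\in\mathcal A_{B_i}\qquad\text{for all }a\in A(f_{B_i}). \tag{3.2}$$
Put $\varepsilon=\sum_i\varepsilon_i$, and fix $t\ge1$ and $\ell\in A(f_I)$. Both assertions follow once we show that
$$\ell-(1+1/t)\,\varepsilon\in\mathcal A_I. \tag{3.3}$$

*Step 1: a certificate valid on $L$.* Fix $z\in ri(C)$. Each $f_j(z)$ is finite, since $z\in C$ and $f_I(z)\ge\ell(z)$. The point $z$ lies in the relative interior of the domain of each $f_j+\delta_L$ and, by (2.1), of each $f_{B_i}$. All these functions are therefore proper. As $f_I=\sum_j(f_j+\delta_L)$, Theorem 2.1 gives affine functions $a_j$ with $\sum_ja_j=\ell$ and
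$$a_j\le f_j\ \text{ on }L,\qquad j\in I. \tag{3.4}$$

*Step 2: making the minorants admissible.* We treat the sets $B_i$ one after another and modify the $a_j$, always preserving (3.4). Let $B=B_i$ be the current set. The function $\sum_{j\in B}a_j$ is a minorant of $f_B+\delta_L$. By Theorem 2.1 it is the sum of a member of $A(f_B)$ and a member of $A(\delta_L)$, and the latter is a nonpositive constant on $L$. Hence some $b\in A(f_B)$ agrees with $\sum_{j\in B}a_j$ on $L$.

By (3.2), $b-\varepsilon_i=\sum_{j\in B}b_j$ with $b_j\in\mathcal A_j$. Replace $a_j$ by $b_j$ for $j\in B$. This preserves (3.4) and lowers $\sum_{j\in I}a_j$ on $L$ by exactly $\varepsilon_i$. Once $a_j$ belongs to $\mathcal A_j$, it still does after every later replacement. Since the $B_i$ cover $I$, we end with
$$a_j\in\mathcal A_j\quad(j\in I),\qquad\sum_{j\in I}a_j=\ell-\varepsilon\ \text{ on }L.$$

*Step 3: correcting the sum outside $L$.* The affine function $w=\ell-\varepsilon-\sum_ja_j$ vanishes on $L$. By the last relation in (2.1), we can write $w=\sum_iw_i$, where $w_i$ is affine and vanishes on $\mathit{aff}(C_{B_i})$.

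We pass through the sets $B=B_i$ a second time. Since $w_i$ vanishes on $dom(f_B)$, the function $\sum_{j\in B}a_j+tw_i$ belongs to $A(f_B)$. By (3.2),
$$\sum_{j\in B}a_j+tw_i-\varepsilon_i=\sum_{j\in B}b_j\qquad\text{with }b_j\in\mathcal A_j.$$
For $j\in B$, replace $a_j$ by $(1-1/t)a_j+b_j/t$, which lies in $\mathcal A_j$ by convexity. This adds $w_i-\varepsilon_i/t$ to $\sum_{j\in I}a_j$ on all of $\mathbb R^n$. After the last replacement the sum is $\ell-\varepsilon-\varepsilon/t$, which proves (3.3). □

The main theorem follows.

**Theorem 3.5.** *Consider a finite family $I$ of terms on $\mathbb R^n$ whose feasible set $C$ is nonempty and has codimension $c$.*

(a) *If every subfamily of at most $c+1$ terms has the Farkas property, then so has $I$. In particular, it suffices to check subfamilies of at most $n+1$ terms.*

(b) *If the terms are closed and every subfamily of at most $\min\{c+1,n\}$ terms is gap-free, then so is $I$.*

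(c) *If the terms are closed and every subfamily of at most $\min\{n+c,2n-1\}$ terms is attaining, then so is $I$.*

*Proof.* (a) Combine Corollary 2.4(a) with Proposition 3.4.

(b) For $c\le n-1$ the same two results apply. For $c=n$ we have $C=\{z\}$. By Lemma 3.3, $cl(\mathcal A_I)$ is the half-space $\{a:a(z)\le f_I(z)\}$ of $\mathbb R^{n+1}$. The convex set $\mathcal A_I$ contains the interior of this half-space, so $\gamma(I)=0$.

(c) If $c=n$, then $C$ is a point and there is nothing to prove. Let $c\le n-1$, and let $\ell$ be affine with $\inf(f_I-\ell)=0$. We must show that this infimum is attained. Choose $a_j$ as in Step 1 above, and put
$$\varphi_j=f_j+\delta_L-a_j,\qquad Z_j=\{x:\varphi_j(x)=0\}\subseteq L.$$
The $\varphi_j$ are nonnegative, convex and lower semicontinuous, and $\sum_{j\in I}\varphi_j=f_I-\ell$.

Take $J$ from Corollary 2.4(b). Let $S\subseteq I$ satisfy $1\le|S|\le n-c$, and put $B=J\cup S$. Then $|B|\le n+c$. Since $C_B\subseteq L$,
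$$f_B-\sum_{j\in B}a_j=\sum_{j\in B}\varphi_j .$$
This function lies between $0$ and $f_I-\ell$, so its infimum is $0$. The infimum is attained by hypothesis. Consequently any $n-c$ or fewer of the convex sets $Z_j$ have a common point.

Let $(x_k)$ be a sequence in $L$ with $\varphi_j(x_k)\to0$ for all $j$. If it has a cluster point, that point is a minimizer. Otherwise we may assume that $\|x_k\|\to\infty$ and $x_k/\|x_k\|\to d$, where $d\ne0$ is parallel to $L$. For $x\in Z_j$ and $s\ge0$,
$$x+sd=\lim_{k\to\infty}\Big[\Big(1-\frac{s}{\|x_k\|}\Big)x+\frac{s}{\|x_k\|}x_k\Big].$$
Convexity and lower semicontinuity give $x+sd\in Z_j$.

Project $L$ along $d$ onto an affine space of dimension $n-c-1$. By Helly's theorem the images of all the $Z_j$ have a common point. So some line $x+\mathbb Rd$ meets every $Z_j$. For large $s$ the point $x+sd$ lies in all of them, and it is a minimizer. □

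**Theorem 3.6.** *Let $n\ge2$. The bounds $n+1$, $n$ and $2n-1$ in Theorem 3.5 cannot be lowered, even for function terms given by proper lower semicontinuous convex functions.*

*Proof.* In each case we give a feasible family of the stated size that lacks the property, although all its proper subfamilies have it. Functions equal $+\infty$ outside the indicated domains, and $\Sigma y$ denotes the sum of the coordinates of $y$.

*The Farkas property.* For $y\in\mathbb R^n$ let
$$f_0(y)=-\sqrt{\Sigma y}\quad(\Sigma y\ge0),\qquad f_j=\delta_{\{y_j\le0\}},\quad j=1,\dots,n. \tag{3.5}$$
Any $n$ of the domains have a common interior point. By Theorem 2.1 all proper subfamilies have the Farkas property. The full sum is $\delta_{\{0\}}$. If $0=\sum_ja_j$ with $a_j\in A(f_j)$, then all $a_j(0)\le0$, and hence $a_0(0)=0$. But $f_0$ has no affine minorant that vanishes at $0$.

*Zero gap.* For $(s,y)\in\mathbb R\times\mathbb R^{n-1}$ let
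$$f_0(s,y)=-\sqrt{s\,\Sigma y}\quad(s\ge0,\ \Sigma y\ge0),\qquad f_j=\delta_{\{y_j\le0\}},\quad j=1,\dots,n-1. \tag{3.6}$$
As before, all proper subfamilies have the Farkas property. The full sum has infimum $0$. The affine minorants of $f_1,\dots,f_{n-1}$ do not depend on $s$. Every affine minorant of $f_0$ does, because $f_0(s,y)\to-\infty$ as $s\to\infty$ when $\Sigma y>0$. So the dual value for $u=0$ is $-\infty$.

*Attainment.* For $(s,y)\in\mathbb R\times\mathbb R^{n-1}$ put
$$h(y)=\sum_{j=1}^{n-1}\max\{y_j,0\}^2,\qquad \psi(s,y)=\max_{0\le t\le1}\{t\,\Sigma y+t^2-t^3s\}.$$
Both functions are finite, convex and nonnegative. With $Q=[-1,1]^{n-1}$, consider the $2n-1$ functions
$$f_0=\max\{h,\psi\}\quad(s\ge0,\ y\in Q),\qquad f_j^\pm=-\sqrt{\pm y_j}\quad(\pm y_j\ge0),\quad j=1,\dots,n-1.$$
For fixed $y$ we have $\psi(s,y)\to0$ as $s\to\infty$, while $\psi(s,0)>0$ for all $s$. The full sum has domain $\{s\ge0,\ y=0\}$ and equals $\psi(s,0)$ there. Its infimum $0$ is not attained.

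If $\Sigma y<0$, then $\psi(s,y)=0$ for large $s$, because $t-t^2s\le1/(4s)$. Every $y\ne0$ satisfies $h(y)>0$ or $\Sigma y<0$. Hence, for $y\in Q$,
$$\inf_{s\ge0}f_0(s,y)=h(y),\quad\text{with attainment whenever }y\ne0. \tag{3.7}$$

Take a proper subfamily and a perturbation $u_0s+\sum_{j\ge1}u_jy_j$. If $f_0$ is absent, the sum is separable. Its one-variable parts are $0$, $\delta_{\{0\}}$ or $-\sqrt{\pm t}$, and each of these is attaining.

Suppose that $f_0$ is present. For $u_0>0$ the infimum is $-\infty$, and for $u_0<0$ the level sets are compact. For $u_0=0$, let $\rho(y)$ be the sum of the chosen $f_j^\pm$ minus $\sum_{j\ge1}u_jy_j$. The function $h+\rho$ has a minimizer on $Q$, and by (3.7) it suffices to find a nonzero one.

Assume that $0$ is a minimizer. There is an index $j$ for which at least one of $f_j^+,f_j^-$ is missing. If the other were present, its infinite slope would make $h+\rho$ decrease along the $j$th axis. So both are missing, and on that axis $h+\rho$ equals $\max\{t,0\}^2-u_jt$. Minimality at $t=0$ forces $u_j=0$. Then $t=-1$ gives a nonzero minimizer. □

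Variables that occur in only one term do not count towards the bound for the Farkas property. For example, in a two-stage stochastic program only the number of first-stage variables matters.

**Corollary 3.7.** *Let $F_i:\mathbb R^n\times\mathbb R^{n_i}\to\overline{\mathbb R}$, $i=1,\dots,m$, be proper convex functions. Regard $F_i(x,y_i)$ as a function term in the variables $(x,y_1,\dots,y_m)$, and assume that the sum is finite somewhere. If every subfamily of at most $n+1$ terms has the Farkas property, then so has the whole family.*

*Proof.* Let $\ell(x)+\sum_iv_i^Ty_i$ be an affine minorant of $\sum_iF_i$, and put
$$f_i(x)=\inf_{y_i}\{F_i(x,y_i)-v_i^Ty_i\}.$$
These functions are convex, possibly improper, and their domains have a common point. An affine function $a$ minorizes $f_B$ if and only if $a(x)+\sum_{j\in B}v_j^Ty_j$ minorizes $\sum_{j\in B}F_j$.

An affine minorant of $F_j$ cannot depend on $y_k$ for $k\ne j$. So for $|B|\le n+1$ the hypothesis splits the latter function into minorants $a_j(x)+v_j^Ty_j$ of the $F_j$. Thus $a=\sum_{j\in B}a_j$ with $a_j\le f_j$. Theorem 3.5(a) now gives $\ell=\sum_ia_i$ with $a_i\le f_i$, and the functions $a_i(x)+v_i^Ty_i$ are the required minorants. □

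*Remark 3.8.* The hypotheses of Theorem 3.5 are sufficient but not necessary. For instance, the indicator functions of $\{x_1^2\le x_2\}$, $\{x_2\le0\}$ and $\{0\}$ in $\mathbb R^2$ have the Farkas property together, but the first two do not. What the theorem characterizes is the validity of each property for *all* subfamilies.

## 4. Farkas-type results for finitely many constraints

Let $f_1,\dots,f_r$ be proper convex functions on $\mathbb R^n$, let $X$ be a convex set, and let $g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ be convex. These data give $r+m+1$ terms. Let $\mathcal C$ be the collection of the sets $dom(f_j)$, $X$ and $\{g_i\le0\}$. We assume that their intersection $C$ is nonempty, and we put $c=n-\dim C$.

**Theorem 4.1.** *Suppose that every subfamily of at most $c+1$ terms has the Farkas property. The following two statements are then equivalent.*

(i) *$x\in X,\ g(x)\leqq0\ \Rightarrow\ \sum_jf_j(x)\ge0$.*

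(ii) *For some $p_1,\dots,p_r\in\mathbb R^n$ and $q\geqq0$,*
$$\sum_{j=1}^rf_j^*(p_j)+(q^Tg)^*_X\Big(-\sum_{j=1}^rp_j\Big)\le0.$$

*Proof.* (ii) ⇒ (i). This is weak duality for (3.1) with $u=0$, and it needs no hypothesis.

(i) ⇒ (ii). Statement (i) says that the zero function belongs to $A(f_I)$. By Theorem 3.5(a) it belongs to $\mathcal A_I$, which by (3.1) is (ii). □

*Remark 4.2.* By Proposition 3.4 only $r+m+1$ subfamilies have to be checked, and they depend only on $\mathcal C$. Each may have the Farkas property for a different reason.

The hypothesis holds under the constraint qualification of [6], imposed at a point common to all $ri(dom(f_j))$. Indeed, [6, Theorem 3.1] and Theorem 2.1 then apply to every subfamily. The hypothesis is strictly weaker. Take the closure $f$ of $x_1^2/x_2$ on $\{x_2>0\}$, with $X=\mathbb R^2$ and the constraint $x_2\le0$. No feasible point lies in $ri(dom(f))$. Yet the minorants $p_1x_1+p_2x_2$ with $p_2\le-p_1^2/4$, added to the functions $qx_2$ with $q\ge0$, give every linear function.

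For closed data, both the hypothesis and the conclusion can be stated with epigraphs.

**Proposition 4.3.** *Let the $f_j$ be lower semicontinuous and let $X$ be closed. Suppose that every sum of at most $c+1$ of the sets*
$$epi(f_j^*),\qquad epi(\sigma_X),\qquad cone(epi(g_i^*))+\{0\}\times\mathbb R_+$$
*is closed. Let $h$ be a proper lower semicontinuous convex function. Then $h\le\sum_jf_j$ on $\{x\in X:g(x)\leqq0\}$ if and only if*
$$epi(h^*)\subseteq\sum_{j=1}^repi(f_j^*)+\sum_{i=1}^mcone(epi(g_i^*))+epi(\sigma_X).$$

*Proof.* The listed sets are the sets $\mathcal A_i$ of the terms, and the right-hand side is $\mathcal A_I$. By Lemma 3.3 and Theorem 3.5(a), $\mathcal A_I=A(f_I)$. Since $h$ is the supremum of its affine minorants, $h\le f_I$ is equivalent to $A(h)\subseteq A(f_I)$. □

All hypotheses other than feasibility can be dropped if each summand is conjugated relative to a few members of $\mathcal C$.

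**Theorem 4.4.** *There are sets $X_1,\dots,X_r$, depending only on $\mathcal C$ and each an intersection of at most $c$ members of $\mathcal C$, for which the following two statements are equivalent.*

(i) *$x\in X,\ g(x)\leqq0\ \Rightarrow\ \sum_jf_j(x)\ge0$.*

(ii) *For some $p_1,\dots,p_r\in\mathbb R^n$ and some intersection $X_0$ of at most $n$ members of $\mathcal C$,*
$$\sum_{j=1}^r(f_j)^*_{X_j}(p_j)+\sigma_{X_0}\Big(-\sum_{j=1}^rp_j\Big)\le0. \tag{4.1}$$

*Proof.* Corollary 2.4(a) gives sets $X_j$ of the stated form with
$$ri(C)\subseteq ri(dom(f_j)\cap X_j),\qquad j=1,\dots,r. \tag{4.2}$$

(ii) ⇒ (i). It suffices to consider $x\in C$. This point lies in $X_0,\dots,X_r$. Evaluating each supremum in (4.1) at $x$ gives $-\sum_jf_j(x)\le0$.

(i) ⇒ (ii). The function $\sum_j(f_j+\delta_{X_j})+\delta_C$ is nonnegative. By (4.2) and Theorem 2.1, inequality (4.1) holds for suitable $p_j$ with $C$ in place of $X_0$. Put $p_0=-\sum_{j\ge1}p_j$ and
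$$H=\{x:p_0^Tx>\sigma_C(p_0)\}.$$
The convex set $H$ misses $C$. Since $C\ne\emptyset$, Helly's theorem shows that $H$ misses an intersection $X_0$ of at most $n$ members of $\mathcal C$. Then $\sigma_{X_0}(p_0)=\sigma_C(p_0)$. □

*Remark 4.5.* The number $c$ cannot be lowered for any $1\le c\le n$. Use (3.5) in the first $c$ variables, with objective $f_0$ and constraints $y_j\le0$. If $X_1$ omits one of these constraints, then $(f_0)^*_{X_1}(p)>0$ for every $p$. Since $\sigma_{X_0}\ge0$, inequality (4.1) fails.

## 5. Farkas-type results for infinitely many constraints

We keep $f_1,\dots,f_r$ and $X$, and consider convex functions $g_t:\mathbb R^n\to\mathbb R$ indexed by an arbitrary nonempty set $T$. Put
$$G=\{x:g_t(x)\le0\ \ \forall t\in T\},\qquad D=X\cap\bigcap_jdom(f_j).$$
We assume that $C=D\cap G$ is nonempty, and we write $L=\mathit{aff}(C)$ and $c=n-\dim C$.

An infinite system can enter Theorem 3.5 as a single term $(\delta_G,\mathcal A)$. Here $\mathcal A$ may be all of $A(\delta_G)$, as in the extended Fenchel-type dual of [6]. It may also be the set of affine minorants of finite nonnegative combinations of the $g_t$. The theorem does not extend to infinitely many separate terms.

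*Example 5.1.* In $\mathbb R^2$, the inequalities $x_2\le0$ and $2tx_1-t^2\le x_2$, $0<t\le1$, imply $x_1\le0$. No finite subsystem implies this, because it is satisfied by $(\eta,0)$ for small $\eta>0$. Yet every finite subsystem is linear and has the Farkas property.

Theorem 4.4 does extend, once limits of constraints are admitted. A *limit constraint* is a set of the form
$$\{x:\ g_{t_k}(x)\le0\ \text{ for all sufficiently large }k\},$$
where $(t_k)$ is a sequence in $T$. Such a set is convex and contains $G$. Constant sequences give the original constraints.

**Lemma 5.2.** *Every convex set $U$ that misses $G$ misses a finite intersection of limit constraints.*

*Proof.* We use induction on $\dim U$, the case $U=\emptyset$ being trivial. Write $ri(U)$ as the union of an increasing sequence of nonempty compact convex sets $U_k$. By compactness and Helly's theorem, there are indices $t_k^0,\dots,t_k^n$, not necessarily distinct, whose constraints have no common solution in $U_k$.

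Let $W$ be the intersection of the $n+1$ limit constraints defined by the sequences $(t_k^0),\dots,(t_k^n)$. Then $W\cap ri(U)=\emptyset$. The convex set $U\cap W$ lies in the relative boundary of $U$, so it has smaller dimension. The induction hypothesis applies to it. □

**Theorem 5.3.** *Let $\mathcal C_\infty$ consist of $X$, the sets $dom(f_j)$ and all limit constraints. There are sets $X_1,\dots,X_r$, each an intersection of at most $c$ members of $\mathcal C_\infty$, for which the following two statements are equivalent.*

(i) *$x\in X,\ g_t(x)\le0\ \forall t\in T\ \Rightarrow\ \sum_jf_j(x)\ge0$.*

(ii) *Inequality (4.1) holds for some $p_1,\dots,p_r\in\mathbb R^n$ and some intersection $X_0$ of at most $n$ members of $\mathcal C_\infty$.*

*Proof.* The complement of $L$ is a finite union of open half-spaces. Apply Lemma 5.2 to the intersection of $D$ with each of them. This gives finitely many limit constraints whose intersection $C'$ with $D$ satisfies $C\subseteq C'\subseteq L$. In particular $C'$ has codimension $c$ and $ri(C)\subseteq ri(C')$. Corollary 2.4(a), applied to the finite collection that defines $C'$, gives sets $X_j$ satisfying (4.2).

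(ii) ⇒ (i). All the sets $X_0,\dots,X_r$ contain $C$, so the argument of Theorem 4.4 applies.

(i) ⇒ (ii). As in Theorem 4.4, we obtain (4.1) with $C$ in place of $X_0$. Define $p_0$ and $H$ as there. By Lemma 5.2, $D\cap H$ misses a finite intersection of limit constraints. By Helly's theorem, $H$ then misses an intersection $X_0$ of at most $n$ members of $\mathcal C_\infty$. Hence $\sigma_{X_0}(p_0)=\sigma_C(p_0)$. □

*Remark 5.4.* This result needs neither the relative interior condition of [6, Theorem 5.2] nor the closedness assumptions of [6, Theorem 5.6]. In exchange, its certificate uses relative conjugates and limit constraints. Example 5.1, with $f_1(x)=-x_1$, shows that limit constraints cannot be avoided.

## 6. Sums of sets and of monotone operators

Theorem 3.5(b) contains a purely geometric statement.

**Theorem 6.1.** *Let $S_1,\dots,S_m$ be nonempty convex subsets of $\mathbb R^n$. If every sum of at most $n$ of them is closed, then $S_1+\dots+S_m$ is closed. For $n\ge2$ the number $n$ cannot be lowered.*

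*Proof.* The terms $(\sigma_{S_i},S_i\times\mathbb R_+)$ are closed, and $0$ is feasible. With $S_B=\sum_{i\in B}S_i$ we have
$$\mathcal A_B=S_B\times\mathbb R_+,\qquad A(f_B)=cl(S_B)\times\mathbb R_+ .$$
So $B$ is gap-free exactly when $S_B$ is closed, and Theorem 3.5(b) applies.

The $n$ functions in (3.6) are sublinear and lower semicontinuous. They are therefore support functions of nonempty closed convex sets. By the proof of Theorem 3.6, all proper partial sums of these sets are closed and the full sum is not. □

The exchange argument also works for monotone operators. We use the following facts about a maximal monotone operator $M$ on a Euclidean space (see [15, Theorems 12.12, 12.41, 12.43 and Corollary 12.44]).

- **(M1)** The operator $Id+\lambda M$ is surjective for every $\lambda>0$.
- **(M2)** The set $cl(dom(M))$ is convex, and its relative interior, denoted by $ri(dom(M))$, is contained in $dom(M)$.
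- **(M3)** If a subspace $L$ meets $ri(dom(M))$ and $P$ is the orthogonal projection onto $L$, then $x\mapsto PM(x)$ is maximal monotone on $L$.
- **(M4)** A finite sum of maximal monotone operators whose domains share an interior point is maximal monotone.

Li, Rockafellar and Sun [12] recently showed that relative interior conditions can be bypassed for piecewise polyhedral operators. The next theorem assumes no such structure.

**Theorem 6.2.** *Let $M_1,\dots,M_m$ be monotone operators on $\mathbb R^n$ whose domains have a common point. If every sum of at most $n$ of them is maximal monotone, then so is $M=M_1+\dots+M_m$. For $n\ge2$ the number $n$ cannot be lowered.*

*Proof.* Put $C_i=co(dom(M_i))$ and $M_B=\sum_{i\in B}M_i$, and use the notation of Corollary 2.4.

*Case 1: $c=n$.* Then $C=dom(M)=\{z\}$. Let $u\ne0$. By Helly's theorem, the half-space $\{x:u^T(x-z)>0\}$ misses some $C_B$ with $1\le|B|\le n$. So $u$ is normal to $dom(M_B)$ at $z$, and maximality gives $M_B(z)+u\subseteq M_B(z)$. Hence $M(z)+u\subseteq M(z)$ for every $u$. Therefore $M(z)=\mathbb R^n$, and $M$ is maximal.

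*Case 2: $c\le n-1$.* Translate so that $0\in ri(C)$, and choose sets $B_i$ as in (2.1). Each $M_{B_i}$ is maximal by hypothesis.

We first show, for $B=B_i$, that
$$ri(dom(M_B))=ri(C_B). \tag{6.1}$$
Let $x\in C_B$ and $j\in B$. Write $x$ as a convex combination $\sum_k\theta_kx_k$ of points of $dom(M_j)$, and pick $w_k\in M_j(x_k)$. For $v_j\in M_j(y)$, monotonicity gives
$$v_j^T(x-y)\le\sum_k\theta_kw_k^T(x_k-y).$$
Summing over $j\in B$, we find a constant $\kappa$ with $v^T(x-y)\le\kappa(1+\|x-y\|)$ whenever $v\in M_B(y)$. By (M1) there is $y_\lambda$ with $x-y_\lambda\in\lambda M_B(y_\lambda)$, and so
$$\|x-y_\lambda\|^2\le\lambda\kappa(1+\|x-y_\lambda\|).$$
Thus $y_\lambda\to x$ as $\lambda\downarrow0$. We obtain $dom(M_B)\subseteq C_B\subseteq cl(dom(M_B))$, and (6.1) follows from (M2).

Let $P$ be the orthogonal projection onto $L$, and define monotone operators on $L$ by $R_j(x)=PM_j(x)$. By (2.1) and (6.1), their domains contain $ri(C)$, which is open in $L$. Let $\bar R_j$ be a maximal monotone extension of $R_j$ on $L$. By (M4), $\sum_j\bar R_j$ is maximal. By (M3), $\sum_{j\in B_i}R_j$ is maximal, so it equals its monotone extension:
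$$\sum_{j\in B_i}R_j=\sum_{j\in B_i}\bar R_j. \tag{6.2}$$

Let $v=\sum_jv_j$ with $v_j\in\bar R_j(x)$. For each $i$ in turn, use (6.2) to replace the vectors $v_j$, $j\in B_i$, by vectors in $R_j(x)$ with the same sum. At the end $v_j\in R_j(x)$ for all $j$. Hence $PM=\sum_jR_j=\sum_j\bar R_j$ is maximal monotone on $L$.

By maximality, the values of $M_{B_i}$ are invariant under translation by $\mathit{aff}(C_{B_i})^\perp$. By (2.1) these subspaces add up to $L^\perp$. So $M(x)+L^\perp=M(x)$ for all $x$, and moreover $dom(M)\subseteq L$.

Now let $(x,v)$ be monotonically related to the graph of $M$. Invariance under $L^\perp$ forces $x\in L$. Then $(x,Pv)$ is monotonically related to the graph of $PM$. Hence $Pv\in PM(x)$, and so $v\in M(x)$. This proves that $M$ is maximal.

*Sharpness.* In $\mathbb R\times\mathbb R^{n-1}$ take the normal cone operators of the $n$ sets $\{s^2\le\Sigma y\}$ and $\{y_j\le0\}$, $j=1,\dots,n-1$. Every proper partial sum is maximal by (M4). The full sum has domain $\{0\}$, and its value there is orthogonal to the $s$-axis. It is therefore not maximal. □

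## 7. Conclusion

In a feasible convex program with finitely many terms in $\mathbb R^n$, every failure of Farkas' lemma can be traced to a linearly perturbed subfamily of at most $n+1$ terms. For closed terms, a duality gap can be traced to at most $n$ terms, and an unattained finite infimum to at most $2n-1$. These numbers are sharp for $n\ge2$. They do not depend on the number of summands, although the optimal value depends on all of them. Closedness conditions for long sums of epigraphs can therefore be verified on short partial sums. The same is true of the closedness of Minkowski sums of convex sets, and of the maximality of sums of monotone operators with a common domain point.
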